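# Growing the Target Set: A Short Proof of the CPDAG Criterion for Collapsible Submodels in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network is estimation-collapsible onto a set of target variables if fitting the induced submodel gives the same answer as fitting the full model and marginalizing. Wu, He and Guo characterized this property by sequential $c$-simplicial sets in a completed partially directed acyclic graph (CPDAG). Their proof develops elimination theory for chordal graphs, lifts it through chain components, and imports the link with estimation from Xie and Geng. We give a short proof that needs none of these steps. The graphical equivalences follow from one observation about v-structures. For the statistical converse, two explicit samples show that the target set satisfies two closure conditions. Such a set can be enlarged one vertex at a time, and reversing the enlargement gives a removal order. The order-free criterion behind the DSCS algorithm follows as a consequence.

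## 1 Introduction

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per vertex. Often only a subset $R$ of the variables is of interest. One would then like to discard the remaining set $M$ before fitting, and *estimation-collapsibility* says that doing so leaves the maximum likelihood estimate on $R$ unchanged.

The question was first studied for undirected models [5, 6], and then for DAGs by Kim and Kim [3] and Xie and Geng [2]. The main theorem of Wu, He and Guo [1, Theorem 1] treats a whole Markov equivalence class. It states that collapsibility is equivalent to each of three graphical conditions, one of which is read directly from the CPDAG.

The proof in [1] has two parts. One equivalence rests on a second theorem, six lemmas, a proposition, and the structure theory of CPDAGs. The other equivalences, including everything that concerns estimation, are taken from [2]. This leaves a natural question:

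*Can the whole theorem be proved directly, without chordal graphs and without an earlier collapsibility theorem?*

This paper gives such a proof.

- In Section 3.1, we obtain the three graphical equivalences from a restatement of $c$-removability.
- In Section 3.2, we prove the link with estimation. The main step is a rule for adding one vertex to the target set.
- In Section 3.3, we deduce the order-free criterion of [1], which is no longer needed for the main theorem.

Complete proofs are in Appendix A.

## 2 Preliminaries and Related Works

Sections 2.1 and 2.2 fix the notation and state the standard facts used for the main theorem. Section 2.3 reviews the known criteria.

### 2.1 Graphical terminologies

Throughout, $V$ is finite, $M\subseteq V$ and $R=V\setminus M$. A subscript $W$ on a graph denotes the subgraph induced by $W$. We write $\mathrm{pa}$, $\mathrm{ch}$ and $\mathrm{ne}$ for parents, children, and neighbors along undirected edges. Applied to a set, these exclude the set itself, so $\mathrm{ch}(M)\subseteq R$. The set $\mathrm{An}(R)$ consists of $R$ and its ancestors. A *leaf* is a vertex without children.

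Paths have distinct vertices. An interior vertex of a path is a *collider* if both of its path edges point into it. A *trek* is a path without colliders. It consists of two directed paths, one possibly trivial, that leave a common *top* vertex. A *v-structure* is a triple $a\to c\leftarrow b$ whose *ends* $a,b$ are nonadjacent.

**Fact 1.** *Two DAGs are Markov equivalent if and only if they have the same skeleton and the same v-structures [7]. Equivalent DAGs have the same compatible distributions [8].*

The CPDAG $G^*$ of an equivalence class $\mathcal M(G^*)$ has the common skeleton. It contains $u\to v$ when every member does, and its other edges are undirected. By Fact 1, both edges of a v-structure are directed in $G^*$, and equivalent DAGs induce equivalent DAGs on every subset.

### 2.2 Bayesian network and estimation-collapsibility

A distribution is *compatible* with a DAG $\vec G$ if it factorizes as $\prod_v P(x_v\mid x_{\mathrm{pa}(v)})$. We treat the model defined in [1] and its Gaussian version together.

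- **Unrestricted model.** As in [1], $\mathcal P(\vec G)$ is the family of all compatible distributions on the given state spaces. The likelihood is the probability of the sample. On finite spaces this is the contingency-table model, in which one may also require strict positivity.
- **Gaussian model.** $\mathcal P(\vec G)$ is the family of all compatible nondegenerate Gaussian distributions, with the usual likelihood.

In both cases the factors at different vertices vary independently.

**Definition 1** [3, 1]. $\mathcal P(\vec G)$ is *estimation-collapsible over $M$* if, for every sample, the $R$-marginal of a maximum likelihood estimate (MLE) in $\mathcal P(\vec G)$ is an MLE in $\mathcal P(\vec G_R)$. The model $\mathcal P(G^*)$ is estimation-collapsible over $M$ if this holds for every $\vec G\in\mathcal M(G^*)$.

For unique MLEs this is the identity $\hat P(x_R)=\hat P_{\vec G_R}(x_R)$. The samples we use to refute collapsibility have unique MLEs, so conventions about ties do not affect them.

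The *non-trivial model assumption* of [2] has three clauses, listed in Appendix B. One of them asks for a distribution faithful to the graph. We use only its consequence that **a variable incident to an edge has at least two states**.

For a distribution $Q$ on $V$ and a DAG $\vec H$ on a subset $W$, put
$$Q^{\vec H}(x_W)=\prod_{v\in W} Q(x_v\mid x_{\mathrm{pa}_{\vec H}(v)}).$$

**Fact 2.** *In the unrestricted model, let $Q$ have rational probabilities and a finite product set as its support (the whole space, if positivity is required). In the Gaussian model, let $Q$ be a centered nondegenerate Gaussian. Then there is a sample for which $Q^{\vec H}$ is the unique MLE in $\mathcal P(\vec H)$, for every $\vec H$.*

This is the usual vertex-by-vertex fit, by relative frequencies or by least squares. In the first case, take a sample with empirical distribution $Q$. In the second, write the covariance as $LL^{\top}$ and take the $2|V|$ points $\pm\sqrt{|V|}\,Le_i$, whose mean and covariance are those of $Q$.

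### 2.3 Existing criteria for checking estimation-collapsibility

**2.3.1 Criteria by vertex removal.** Let $\mathrm{Mb}(v)$ consist of $v$, its parents, its children, and the parents of its children.

**Definition 2** [2]. A vertex $v$ of a DAG is *$c$-removable* if every nonadjacent pair in $\mathrm{Mb}(v)$ is a pair of parents of $v$.

**Definition 3** [1]. A vertex $v$ of a partially directed graph is *$c$-simplicial* if $\mathrm{ch}(v)=\emptyset$ and $\mathrm{ne}(v)$ is complete.

A set is *sequentially $c$-removable*, or *sequential $c$-simplicial*, if its vertices can be deleted in some order so that each has the corresponding property in the induced subgraph from which it is deleted.

Xie and Geng [2, Lemma 1 and Theorem 2] relate sequential $c$-removability to equivalent DAGs in which $M$ has no children, and to collapsibility. We use neither result.

**2.3.2 Criteria by convexity.** Heng, Sun and Guo [9] call $R$ *d-convex* if it has no inducing path. Deng, Sun, Li and Liu [4] add a condition on nonadjacent parents to define *strong d-convexity*. Their Lemma 1 identifies it with estimation-collapsibility by citing an earlier theorem. Definition 4 below is a reduced form of their notion.

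We know [2], and the earlier theorem cited in [4], through the statements given in [1, 4]. Our comparison is therefore with the proofs in [1, 4], which assume those results.

## 3 A Direct Proof of the CPDAG Criterion

**Theorem 1** [1, Theorem 1]. *For a CPDAG $G^*$ on $V$ and any $M\subseteq V$, the following statements are equivalent:*

1. *$M$ is a sequential $c$-simplicial set in $G^*$;*
2. *some $\vec G\in\mathcal M(G^*)$ has $\mathrm{ch}_{\vec G}(M)=\emptyset$;*
3. *$M$ is sequentially $c$-removable from every $\vec G\in\mathcal M(G^*)$;*
4. *under the non-trivial model assumption, $\mathcal P(G^*)$ is estimation-collapsible over $M$.*

We prove $(2)\Rightarrow(1)\Rightarrow(3)\Rightarrow(2)$, which involves no statistical model, and then $(2)\Rightarrow(4)\Rightarrow(3)$.

### 3.1 Removable vertices and v-structures

A vertex is $c$-removable exactly when it lies in the v-structures it would lie in if all its edges pointed into it.

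**Lemma 1.** *A vertex $v$ of a DAG is $c$-removable if and only if*

- *(a) $v$ is not an end of any v-structure, and*
- *(b) any two nonadjacent vertices $x,y$ that are adjacent to $v$ satisfy $x\to v\leftarrow y$.*

Both conditions depend only on the skeleton and the v-structures. They therefore pass freely between members of a class, and this gives the first cycle of implications.

**Remark 1.** Deleting a vertex and restoring it as a leaf is the device of Dor and Tarsi [10] for orienting partially directed graphs. The step $(1)\Rightarrow(3)$ also uses the reasoning behind Meek's first rule [11].

### 3.2 Closed sets and estimation

The implication $(2)\Rightarrow(4)$ is the standard factorization of the likelihood. For the converse we use two conditions on the target set.

**Definition 4.** The set $R$ is *closed* in a DAG $\vec G$ if

- **(C1)** every trek with both ends in $R$ and its interior in $V\setminus R$ has adjacent ends;
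- **(C2)** every v-structure $a\to c\leftarrow b$ with $c\in\mathrm{An}(R)$ has $a,b\in R$.

Condition (C2) restates the parent condition of [4]. Condition (C1) keeps only the collider-free case of the inducing-path condition of [9, 4].

**Lemma 2.** *If a non-trivial model $\mathcal P(\vec G)$ is estimation-collapsible over $M$, then $R$ is closed in $\vec G$.*

A failure of either condition is witnessed by a tree that meets $R$ in at most two vertices. We choose data whose dependence is confined to that tree, and both estimates can then be read off.

**Lemma 3.** *If $R$ is closed in $\vec G$, then $M$ is sequentially $c$-removable from $\vec G$.*

Instead of searching for the first vertex to remove, the proof finds the last one. Take the last vertex of $\mathrm{ch}(M)$ in a topological order, and move any of its parents from $M$ into $R$. The enlarged set is again closed.

**Example 1.** Take the edges $u\to m$, $u\to x$, $m\to x$, $m\to y$, $x\to y$, and the closed set $R=\{x,y\}$. The last child of $M$ is $y$, so the rule adds $m$, and then $u$. Reversing gives the removal order $u,m$. The choice of child matters. The earlier child $x$ has the parent $u$, and $R\cup\{u\}$ violates (C1) along $u\to m\to y$.

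**Remark 2.** Sending dependence along one path is familiar from completeness proofs for d-separation [12]. Enlarging a closed set by one point parallels convexity in chordal graphs [13], and choosing an edge by its position in a topological order recalls Chickering [14]. No result of these papers is needed.

### 3.3 The order-free criterion

The condition tested by the DSCS algorithm [1, Theorem 2 and Remark 6] now follows. Call a connected component of the undirected part of $G^*_M$ a *piece* of $M$. The pieces are the components of the sets $M\cap\tau$, where $\tau$ runs over the chain components.

**Theorem 2.** *$M$ is a sequential $c$-simplicial set in $G^*$ if and only if $\mathrm{ch}_{G^*}(M)=\emptyset$ and $\mathrm{ne}_{G^*}(C)$ is complete for every piece $C$ of $M$.*

Only here do we use that a CPDAG is a chain graph [15]. Chordality is still not needed.

## 4 Conclusion

The criterion of Wu, He and Guo follows from Facts 1 and 2 through three short lemmas. The argument replaces both their chordal-graph analysis and the collapsibility theorem on which they rely.

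The statistical part concerns the full family of compatible distributions, as defined in [1], together with its positive and Gaussian versions. We do not prove Lemma 2 for other parametric subfamilies. For those, the equivalence of (1), (2) and (3) is unaffected, and [2, Theorem 2] adds (4) wherever it applies, just as in [1]. Appendix B shows that arbitrary subfamilies cannot be allowed.

## A Technical Proofs of the Main Results

### Proof of Lemma 1

For pairs containing $v$, Definition 2 says that every other parent of a child of $v$ is adjacent to $v$. This is (a). Given (a), the set $\mathrm{Mb}(v)\setminus\{v\}$ consists of the vertices adjacent to $v$, so the requirement on the remaining pairs is (b). $\square$

### Proof of Lemma 2

For a subgraph $T$ of $\vec G$, generate the variables of $T$ by
$$X_v=\varepsilon_v\prod_{u\in\mathrm{pa}_T(v)}X_u\quad\text{(binary case)},\qquad X_v=\varepsilon_v+\sum_{u\in\mathrm{pa}_T(v)}X_u\quad\text{(Gaussian case)}.$$
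The noises $\varepsilon_v$ are independent. They are signs $\pm1$ of mean $1/2$ in the binary case and standard normal in the Gaussian case. Each variable outside $T$ is independent of all others, and is uniform on a finite set or standard normal. The resulting law $P_T$ is compatible with $\vec G$.

In both cases below we choose a law $Q$ to which Fact 2 applies. It then suffices to show that $Q^{\vec G_R}$ differs from the $R$-marginal of $Q^{\vec G}$. In both cases $T$ meets $R$ in at most two vertices, and the variables outside $T$ are as above. Consequently:

$(\ast)$ If $T$ meets $R$ in two vertices adjacent in $\vec G$, then $Q^{\vec G_R}=Q(x_R)$. Otherwise $Q^{\vec G_R}=\prod_{v\in R}Q(x_v)$.

*Case 1: (C1) fails.* Let $T$ be a violating trek with ends $x,y$ and top $t$. Take $Q=P_T$, so that $Q^{\vec G}=Q$.

In the binary case, $X_x=\varepsilon_tA$ and $X_y=\varepsilon_tB$, where $\varepsilon_t,A,B$ are independent and have positive means. Hence $\mathrm{Cov}(X_x,X_y)=\mathrm{Var}(\varepsilon_t)\,\mathrm EA\,\mathrm EB>0$. In the Gaussian case the covariance is $1$. But $x,y$ are nonadjacent, so by $(\ast)$ the two variables are independent under $Q^{\vec G_R}$.

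*Case 2: (C2) fails.* Let $a\to c\leftarrow b$ be a violating v-structure with $a\in M$. Take a shortest directed path from $c$ to $R$, with $\ell\ge1$ vertices and last vertex $r$. By acyclicity it avoids $a$ and $b$. Let $T$ be the union of the v-structure and this path. Then $T$ meets $R$ only in $r$ and possibly $b$.

Define $Q$ like $P_T$, except that $\varepsilon_a$ and $\varepsilon_b$ are made dependent with unchanged marginals. In the binary case, give $(1,1)$ probability $5/8$ and each other pair probability $1/8$. In the Gaussian case, use correlation $1/2$.

Under $Q$, each $\varepsilon_v$ is still independent of $X_{\mathrm{pa}_{\vec G}(v)}$. For $v\ne a,b$, this follows from acyclicity. For $v\in\{a,b\}$, the only variables involving $\varepsilon_a$ or $\varepsilon_b$ are those of $T$. None of them is a parent of $v$, because $a,b$ are nonadjacent and the rest of $T$ descends from both. Thus $Q$ and $P_T$ have the same conditional at every vertex given its parents in $\vec G$, and
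$$Q^{\vec G}=P_T.$$

So the full fit gives $X_r$ its law under $P_T$, while by $(\ast)$ the induced fit gives $X_r$ its law under $Q$. These laws differ. In the binary case $X_r$ is the product of all noises of $T$, with respective means $2^{-\ell-2}$ and $2^{-\ell-1}$. In the Gaussian case it is their sum, with respective variances $\ell+2$ and $\ell+3$.

*Larger state spaces.* By non-triviality, each vertex of $T$ has at least two states. Choose a finite set of at least two states (all of them, if the space is finite) and split it into nonempty blocks labelled $\pm1$. Generate the labels as above, and then draw each state independently and uniformly from its block. Each conditional probability is the binary one divided by a block size. Hence the two fits induce the binary fits on the labels, and they still differ. $\square$

### Proof of Lemma 3

We use induction on $|M|$. If $\mathrm{ch}(M)=\emptyset$, delete $M$ in reverse topological order. Each vertex is a leaf when it is deleted, and leaves are $c$-removable.

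Otherwise, let $r$ be the last vertex of $\mathrm{ch}(M)$ in a topological order, and let $m\in M$ be a parent of $r$. We claim that $R'=R\cup\{m\}$ is closed.

Condition (C2) persists because $\mathrm{An}(R')=\mathrm{An}(R)$. For (C1), the only new treks join some $x\in R$ to $m$ through $M\setminus\{m\}$. Let $\pi$ be one of them. We must show that $x$ is adjacent to $m$, which is clear if $x=r$. If $x\ne r$, then $\pi$ followed by $m\to r$ is a trek with interior in $M$, so $x$ is adjacent to $r$ by (C1).

- If $x\to r$, then $x\to r\leftarrow m$ with $m\notin R$. By (C2), $x$ is adjacent to $m$.
- If $r\to x$, then $x\notin\mathrm{ch}(M)$ by the choice of $r$. So the first edge of $\pi$ points away from $x$. As $\pi$ has no collider, it is directed from $x$ to $m$. This gives the cycle $x\to\cdots\to m\to r\to x$, which is impossible.

This proves the claim. By induction, $M\setminus\{m\}$ is sequentially $c$-removable from $\vec G$, and its removal leaves $\vec G_{R'}$. In that graph $m$ satisfies Lemma 1(a) by (C2) for $R$, and Lemma 1(b) by (C1) for $R$. So $m$ can be removed last. $\square$

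### Proof of Theorem 1

$(2)\Rightarrow(1)$. Take $\vec G$ as in (2) and delete $M$ in reverse topological order. When $v$ is deleted from the current vertex set $W$, it is a leaf of $\vec G_W$, so it has no child in $G^*_W$. Two nonadjacent neighbors of $v$ in $G^*_W$ would form a v-structure at $v$ in $\vec G$, and their edges to $v$ would then be directed in $G^*$. Hence $v$ is $c$-simplicial in $G^*_W$.

$(1)\Rightarrow(3)$. Let $v$ be $c$-simplicial in $G^*_W$, and let $\vec G\in\mathcal M(G^*)$. It suffices to verify Lemma 1 for $v$ in $\vec G_W$. Condition (a) holds because an end of a v-structure of $\vec G_W$ has a child in $G^*_W$.

For (b), let $x,y\in W$ be nonadjacent and both adjacent to $v$. In $G^*$ neither is a child of $v$, and they are not both neighbors of $v$. So we may assume that $x\to v$ in $G^*$. Since $v\to y$ is not in $G^*$, some member of the class contains $y\to v$. That member has the v-structure $x\to v\leftarrow y$, and by Fact 1 so does $\vec G$.

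$(3)\Rightarrow(2)$. We show by induction on $|M|$ that if $M$ is sequentially $c$-removable from a DAG $\vec G$, then some equivalent DAG has no edge from $M$ to $R$. The case $M=\emptyset$ is trivial.

Let $v$ be the first vertex removed. By induction, $\vec G_{V\setminus\{v\}}$ is equivalent to a DAG with no edge from $M\setminus\{v\}$ to $R$. Restore $v$ to this DAG with all its edges pointing into $v$. The result is acyclic, has the skeleton of $\vec G$, and has no edge from $M$ to $R$. Its v-structures avoiding $v$ are those of $\vec G$ by Fact 1, and its v-structures containing $v$ are those of $\vec G$ by Lemma 1. So it is equivalent to $\vec G$.

$(2)\Rightarrow(4)$. By Fact 1, neither $\mathcal P(\vec G)$ nor $\mathcal P(\vec G_R)$ depends on the member $\vec G$. We may therefore take the member given by (2). All parents of vertices in $R$ then lie in $R$, so in
$$P(x_V)=\prod_{v\in R}P(x_v\mid x_{\mathrm{pa}(v)})\cdot\prod_{v\in M}P(x_v\mid x_{\mathrm{pa}(v)})$$
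the first product is the $R$-marginal of $P$. It ranges over $\mathcal P(\vec G_R)$ independently of the second product. A maximizer of the full likelihood must therefore maximize the likelihood of the first product.

$(4)\Rightarrow(3)$. Apply Lemma 2 and then Lemma 3 to each $\vec G\in\mathcal M(G^*)$. $\square$

### Proof of Theorem 2

By [15, Theorem 4.1], $G^*$ is a chain graph: no cycle containing a directed edge can be traversed without going against an arrow. This yields a known rule [11]:

$(\dagger)$ If $a\to b$ and $b-c$ in $G^*$, then $a\to c$ in $G^*$.

Indeed, if $a,c$ were nonadjacent, a member containing $c\to b$ would have a v-structure on that edge, and the edge would be directed in $G^*$. The chain graph property excludes $c\to a$ and $c-a$.

*Necessity.* Take $\vec G$ as in Theorem 1(2). Then $\mathrm{ch}_{G^*}(M)=\emptyset$. Suppose that $x,y\in\mathrm{ne}_{G^*}(C)\subseteq R$ are nonadjacent, and take a shortest undirected path between them through $C$. In $\vec G$ both end edges point into $C$, so the path has a collider $u\to m\leftarrow w$. These two edges are undirected in $G^*$, so $u,w$ are adjacent. Their edge is undirected by the chain graph property. It either joins $x$ to $y$ or shortens the path, a contradiction.

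*Sufficiency.* By Lemma 3 and Theorem 1, it suffices to show that $R$ is closed in each member $\vec G$.

Consider a directed path of $\vec G$ that ends at $r\in R$ and otherwise lies in $M$. All its edges are undirected in $G^*$. For if $u\to w$ were the last one directed in $G^*$, repeated use of $(\dagger)$ would give $u\to r$, contrary to $\mathrm{ch}_{G^*}(M)=\emptyset$.

A violation of (C2) gives such a path starting with an edge of a v-structure. That edge is directed in $G^*$, so (C2) holds.

For (C1), take a trek between $x,y\in R$ with nonempty interior in $M$. If it is undirected in $G^*$, then $x,y$ are neighbors of one piece and hence adjacent. Otherwise, by the observation on directed paths, its top is an end, say $x$, and only the edge leaving $x$ is directed in $G^*$. Repeated use of $(\dagger)$ then gives $x\to y$. $\square$

## B The Non-Trivial Model Assumption

As reproduced in [4, Section 2.2], the assumption of [2] has three clauses:

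1. The parameters are variation independent for every DAG in the equivalence class.
2. Some distribution in the model is faithful to the graph.
3. If $v$ has nonadjacent parents $u,w$, then for some sample
$$\hat P_{\vec G_{V\setminus\{u\}}}(x_v\mid x_{\mathrm{pa}(v)\setminus\{u\}})\ne\int\hat P(x_v\mid x_{\mathrm{pa}(v)})\,\hat P(x_u)\,dx_u .$$

In Theorem 1 these clauses accompany the definition of $\mathcal P(\vec G)$. They cannot replace it, as the next example shows.

**Example B.1.** Take $a\to c\leftarrow b$, the only DAG in its class, with states $\pm1$. Restrict the model and all induced models to distributions with uniform one-dimensional marginals. The full model is
$$P(x)=\tfrac18\bigl[1+x_c(\alpha x_a+\beta x_b+\gamma x_ax_b)\bigr].$$
Clause 1 holds because only the factor at $c$ has parameters. The choice $\alpha=\beta=1/4$, $\gamma=0$ is faithful, so clause 2 holds.

For clause 3, take the empirical distribution $\frac18(1+x_ax_b/2)(1+x_ax_c/2)$. The fitted factor at $c$ is $(1+x_ax_c/2)/2$, which averages over $x_a$ to $1/2$. The fit on $b\to c$ gives $(1+x_bx_c/4)/2$ instead. Exchanging $a$ and $b$ handles the other parent.

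The induced model on $R=\{c\}$ contains only the uniform distribution, so this restricted model is collapsible over $M=\{a,b\}$. Statement (2) of Theorem 1 nevertheless fails.
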